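# Explainable $k$-Means and $k$-Medians Clustering on Every Feature

Claude

*Autonomous unpublished manuscript*

**Abstract.** A threshold tree explains a clustering by comparing single features to thresholds, so the partitions it can express do not depend on the units of the features. Its quality, however, is measured by a sum over features, which does. We ask for one tree that approximates a given clustering on every feature separately, and hence under every weighting and monotone rescaling of the features. For $k$-medians with $k$ leaves, the best factor is exactly $k$, against $\Theta(\log k)$ for the usual sum. For $2$-means it is exactly $2+\sqrt3$, against $3$. Our main result is that extra leaves remove the exponential gap. With $k+s$ leaves, $1\le s\le k$, the $k$-medians factor is $k/s$ up to a factor $O(\log^3 2s)$. With $\tilde O(k)$ leaves it is $O(\log k\,(\log\log k)^2)$, which is optimal up to the $\log\log k$ terms. For $k$-means we obtain $\tilde O(\log^4k)$ with $O(k\log k)$ leaves. No bound depends on the dimension or the number of points. The algorithms are deterministic, run in polynomial time, and use only the order of the values within each feature.

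## 1 Introduction

Dasgupta, Frost, Moshkovitz and Rashtchian [5] proposed explaining a clustering by a *threshold tree*, whose nodes ask questions of the form $x_i\le\theta$ and whose leaves are the clusters. They measured the *price of explainability* as the resulting increase in the $k$-medians or $k$-means cost. Both costs add up contributions from all features.

A bound on this sum can hide a poor explanation. Suppose patients are clustered by age, income and blood pressure. A tree may have nearly optimal total cost and still lose most of what the clusters say about blood pressure, simply because income is recorded in larger numbers. Often there is no principled exchange rate between features. The tree itself needs none, since taking the logarithm of a feature only renames its thresholds.

This suggests a stronger requirement: *the tree should be nearly as good as the given clustering on each feature separately.* Such a tree stays good however the features are later weighted.

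The original algorithms of [5] are of this kind, although they were not presented that way. They count misplaced points without measuring distances, and their analysis proceeds one coordinate at a time. It gives $O(k)$ for $k$-medians. Later work reduced the factor to $O(\log k)$ by sampling thresholds in proportion to lengths, and in doing so gave up the guarantee for individual features. We ask whether that loss was necessary.

### 1.1 Our contributions

We call the best factor that one tree can achieve on all features the *feature-wise price*. Table 1 lists our bounds.

**Exact prices with $k$ leaves.** The feature-wise price of $k$-medians is exactly $k$ (Theorem 5.1), and the Iterative Mistake Minimization (IMM) algorithm of [5] attains it. For $2$-means the price is exactly $2+\sqrt3$ (Theorem 4.1). This lies strictly between the ordinary price $3$ [6] and the bound $4$ of [5].

**New algorithms.** Our main result, Theorem 6.1, shows that extra leaves improve the price exponentially. For $k$-medians, $(1+\delta)k$ leaves give $O(\delta^{-1}\log^3k)$, and $\tilde O(k)$ leaves give $\tilde O(\log k)$. For $k$-means, $O(k\log k)$ leaves give a polylogarithmic factor. The number of features is unrestricted, so a union bound over features is unavailable. We use a local search in which any badly served feature supplies an improving move.

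**Approximation lower bounds.** With $k+s$ leaves the price is at least $\lfloor k/(s+1)\rfloor$ (Theorem 3.1). It remains $\Omega(\log k)$ with $k\,\mathrm{polylog}\,k$ leaves (Theorem 6.5).

| Leaves | $k$-medians, lower | $k$-medians, upper | $k$-means, lower | $k$-means, upper |
|---|---|---|---|---|
| $2$ (for $k=2$) | $2$ | $2$ | $2+\sqrt3$ | $2+\sqrt3$ |
| $k$ | $k$ | $k$ | $k$ | $O(k\log k)$ |
| $k+s$ | $\lfloor k/(s+1)\rfloor$ | $O(\frac ks\log^32s)$ | $\lfloor k/(s+1)\rfloor$ | $O(k\log k)$ |
| $k\log^2k$ | $\Omega(\log k)$ | $O(\log k(\log\log k)^2)$ | $\Omega(\log k)$ | $\tilde O(\log^4k)$ |

*Table 1: The feature-wise price. The $2$-medians entries are implicit in [5], and $O(k\log k)$ comes from the algorithm of [6].*

### 1.2 Related work

For the total cost with $k$ leaves, a line of work [6, 8, 9, 12, 14] led to the factor $1+H_{k-1}$ for $k$-medians, where $H_n$ is the $n$th harmonic number, and to $O(k\log\log k)$ for $k$-means [9]. Larger trees were proposed in [7]. Makarychev and Shan [13] obtain $\tilde O(\delta^{-1}\log^2k)$ for $k$-means with $(1+\delta)k$ leaves. Their parameters are better than ours, but their guarantee concerns the total cost in fixed units.

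The closest algorithms to ours are IMM and its variant by Esfandiari, Mirrokni and Narayanan [6]. The spectral method of Argov and Wagner [2] also chooses cuts by counting, and comes with a bound on the conductance of a cut. We know of no earlier feature-wise bound of order $o(k)$ with a near-linear number of leaves.

We borrow several ideas. Peeling centers away from their median appears in [11, 12], and copying centers that lie near a threshold appears in [13]. We limit the copies by Seymour's region growing [18], which was used for explainable clustering in [4]. Finally, preserving every threshold with one tree is analogous to preserving every cut of a graph with one tree [10, 15, 17]. Our exchange argument is modeled on the way those works use a congested cut to improve a partition.

## 2 Preliminaries

A data set $\mathcal X$ is a multiset of $n$ points in $\mathbb R^d$. We are given a reference clustering $\mathcal C$, which may be any partition of $\mathcal X$ into at most $k$ parts. A threshold tree $T$ partitions $\mathcal X$ by its leaves. Logarithms are in base two.

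### 2.1 Feature-wise approximation

A *score* is a function $g(x)=f(x_i)$, where $i\in[d]$ and $f$ is monotone. The cost of a partition on $g$ is
$$\mathrm{cost}^g_p(\mathcal C)=\sum_{C\in\mathcal C}\min_{y\in\mathbb R}\sum_{x\in C}|g(x)-y|^p,$$
with $p=1$ for $k$-medians and $p=2$ for $k$-means. Summing over the scores $x_1,\dots,x_d$ gives the usual objective.

We call $T$ a *feature-wise $\alpha$-approximation* if $\mathrm{cost}_p^g(T)\le\alpha\,\mathrm{cost}_p^g(\mathcal C)$ for every score $g$. Let $P_p(k,L)$ be the infimum of the $\alpha$ for which such a tree with at most $L$ leaves always exists. Allowing only the scores $x_i$ would give the same $P_p$, because a rescaled feature can be appended to the data without creating any new partition.

### 2.2 Cuts, anchors and loads

Let $c(x)$ be the coordinate-wise lower median of the cluster of $x$. Then $g(c(x))$ is a median of $g$ on that cluster. Since a median lies within one standard deviation of the mean,
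$$\sum_x|g(x)-g(c(x))|=\mathrm{cost}^g_1(\mathcal C),\qquad \sum_x(g(x)-g(c(x)))^2\le2\,\mathrm{cost}^g_2(\mathcal C).\tag{1}$$

A *cut* is an axis-aligned half-space, open or closed and facing either way. We include $\emptyset$ and $\mathbb R^d$. Every point we construct takes its coordinates from the data, so there are only $O(dn)$ inequivalent cuts. If $z$ is the lower median of a set $U$, then every cut that avoids $z$ contains at most half of $U$.

An *anchoring* assigns a point $a(x)\in\mathbb R^d$ to each $x\in\mathcal X$. The *load* $m_a(S)$ of a cut $S$ is the number of points $x$ such that $S$ contains exactly one of $x$ and $a(x)$. For weighted points it is their total weight. We write $m=m_c$. For every score,
$$\sum_x|g(x)-g(a(x))|=\int m_a(\{g>\theta\})\,d\theta.\tag{2}$$

Our trees carry a point of $\mathbb R^d$ as a label on each leaf, which defines an anchoring $T(x)$ with loads $m_T$. Replacing the labels by optimal centers can only lower the cost. Thus (1) and (2) give the following.

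**Fact 2.1.** *If $m_T(S)\le\alpha\,m(S)$ for every cut $S$, then $T$ is a feature-wise $\alpha$-approximation for $k$-medians.*

## 3 Motivating Examples

**One leaf may collect all the mistakes.** A *star* of order $b$ has $b$ clusters and $b$ pairs of binary features. Center $j$ has ones in pair $j$ and zeros elsewhere. Cluster $j$ consists of $N\ge b$ copies of its center, together with the two points obtained by turning one of its ones into a zero. Every feature has reference cost at most $1$.

**Theorem 3.1.** *For $0\le s<k$ and $p\in\{1,2\}$, we have $P_p(k,k+s)\ge\lfloor k/(s+1)\rfloor$.*

*Proof.* Under either objective, a leaf with $n_0$ zeros and $n_1$ ones in a feature costs at least $n_0n_1/(n_0+n_1)$. We first show that a tree splitting a star into at most $b$ parts costs at least $bN/(b+N)$ on some feature.

This is immediate if two centers share a leaf. Otherwise each part holds exactly one center, so each node that splits the star also splits its centers. Such a node removes a single center $j$, by querying one feature of pair $j$. The tree therefore queries $b-1$ different pairs in sequence.

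Consider the leaf where all the answers are zero. It contains the whole cluster of the unqueried pair, and one point of each other cluster. Both features of the unqueried pair have $b$ zeros and at least $N$ ones there, as required.

Now let $b=\lfloor k/(s+1)\rfloor$. Take $s+1$ stars on disjoint features and $k-(s+1)b$ one-point clusters. Give each star and each one-point cluster its own indicator feature. The indicators have reference cost zero, so a tree with a finite factor never mixes these groups. If every star met at least $b+1$ leaves, there would be at least $k+s+1$ leaves. Hence some star meets at most $b$. Let $N\to\infty$. ∎

A deterministic algorithm that sees only the cluster labels and the order within each feature returns the same tree after the unqueried pair is stretched. Stretching keeps every point closest to its own center. So with $k$ leaves, such an algorithm cannot beat the factor $k$ even for the total cost.

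**A random tree spreads the mistakes.** The example depends on our insisting on a single tree. This follows from the minimax argument of Räcke [16] and Andersen and Feige [1].

**Proposition 3.2.** *There is a distribution on trees with at most $k$ leaves such that $\mathbb E\,m_T(S)\le(1+H_{k-1})\,m(S)$ for every cut $S$.*

*Proof.* Gupta et al. [9, Theorem 1] show that any assignment of points to $k$ centers can be replaced by a tree with one center per leaf, while increasing the total $\ell_1$ distance by a factor of at most $1+H_{k-1}$.

Give a positive weight $w_S$ to each gap $S$ between consecutive values of a feature. Rescale the features so that this gap has length $w_S$. By (2), their theorem yields a tree with $\sum_Sw_S\,[m_T(S)-(1+H_{k-1})m(S)]\le0$. There are finitely many inequivalent trees, so the conclusion extends to nonnegative weights. The minimax theorem finishes the proof. ∎

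## 4 Two Clusters Using One Cut

### 4.1 Algorithm and guarantee for $k=2$

Following [5], the *changes* of a cut $S$ are the points of $(C^1\setminus S)\cup(C^2\cap S)$. We output a cut with the fewest changes, and denote their number by $t$. The trivial cuts show that $t\le\min(|C^1|,|C^2|)$.

**Theorem 4.1.** *This cut is a feature-wise $(2+\sqrt3)$-approximation for $2$-means, and $P_2(2,2)=2+\sqrt3$.*

### 4.2 Upper bound proof

Fix a score $g$. We use the mean of $g$ on $C^1$ as the center for $S$, and its mean on $C^2$ for the complement. If the two means agree, nothing is lost. Otherwise apply an affine map to make them $0$ and $1$.

Let $u(x)=g(x)$ on $C^1$ and $u(x)=1-g(x)$ on $C^2$. The reference cost is $W_++W_-$, where $W_+$ and $W_-$ sum $u(x)^2$ over the points with positive and negative $u(x)$, respectively.

We claim that $t\le2W_+$. This uses the matching lemma of [5], whose proof we give in a short form. For $j\in[t]$, let $p^j$ have the $j$th largest score in $C^1$, and let $q^j$ have the $(t+1-j)$th smallest score in $C^2$. If $g(p^j)<g(q^j)$, then the cut $\{g\le g(p^j)\}$ has at most $(j-1)+(t-j)<t$ changes, which is impossible. So $u(p^j)+u(q^j)\ge1$. Each of these $t$ disjoint pairs therefore contributes at least $1/2$ to $W_+$.

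A changed point pays $(1-u)^2$ in place of $u^2$, an increase of $1-2u$. By Cauchy–Schwarz and the AM–GM inequality, the total increase is at most
$$t+2\sqrt{tW_-}\le2W_++2\sqrt{2W_+W_-}\le2W_++(\sqrt3-1)W_++(\sqrt3+1)W_-.$$
The right side equals $(1+\sqrt3)(W_++W_-)$. ∎

### 4.3 Lower bound proof

Let $C^1$ consist of $N$ copies of $(0,0)$ and the points $(\frac12,-1)$ and $(-1,\frac12)$. Let $C^2$ consist of $N$ copies of $(1,1)$ and the points $(\frac12,2)$ and $(2,\frac12)$.

A cut that does not separate $(0,0)$ from $(1,1)$ has factor $\Omega(N)$. By symmetry, we may therefore assume that the cut uses the first feature and places $(\frac12,-1)$ with $C^2$.

Let $\beta=(\sqrt3-1)/2$, and let $g$ be the second feature clipped to $[-\beta,1]$. As $N\to\infty$, the ratio of the costs on $g$ tends to
$$\frac{\frac12+(1+\beta)^2}{\frac12+\beta^2}=\frac{3+\sqrt3}{3-\sqrt3}=2+\sqrt3.\qquad∎$$

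## 5 Threshold Trees with $k$ Leaves

**Theorem 5.1.** *$P_1(k,k)=k$, and $k\le P_2(k,k)\le O(k\log k)$.*

The lower bounds are Theorem 3.1. The upper bounds follow from Fact 2.1, (1) and the next two lemmas, which sharpen or adapt existing analyses. We state them for arbitrary anchors because Section 6 uses them as base cases.

At a node with at least two anchors, IMM considers the cuts that split those anchors. It picks one that separates the least weight of points from their anchors, ignoring points that were separated earlier. Each leaf is labeled by the anchor it contains.

**Lemma 5.2.** *For weighted points with at most $k$ anchors, IMM gives $m_T(S)\le k\,m_a(S)$ for every cut $S$.*

*Proof.* If $S$ separates $x$ from $T(x)$, then it separates $x$ from $a(x)$, or $a(x)$ from $T(x)$. The first case has weight at most $m_a(S)$. In the second case, $x$ left its anchor at a node containing both $a(x)$ and $T(x)$. The cut $S$ was a candidate at that node, so the node separated weight at most $m_a(S)$. There are at most $k-1$ internal nodes. ∎

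A similar count bounds the number of misplaced points in [3]. For $k$-means we use the rule of [6], which minimizes the number of separated points divided by the number of anchors on the smaller side.

**Lemma 5.3** (after [6])**.** *With at most $k$ anchors, this rule gives, for every score $g$,*
$$\sum_x(g(x)-g(T(x)))^2\le(2+16kH_k)\,D,\qquad\text{where } D=\sum_x(g(x)-g(a(x)))^2.$$

*Proof.* Consider a node $v$ with $k'$ anchors. Suppose its cut has $b_v$ anchors on the smaller side and separates $\lambda b_v$ points. Let $D_v$ be the part of $D$ due to points that reach $v$ together with their anchors. Let $\gamma_1,\dots,\gamma_{k'-1}$ be the gaps between the sorted scores of the anchors, and let $R_v=\sum_r\gamma_r$.

If $\gamma_r>0$, the cut at the midpoint of gap $r$ separates at least $\lambda\min(r,k'-r)$ points. For each of them, the interval between $g(x)$ and $g(a(x))$ covers half of that gap. The gaps are disjoint, so Cauchy–Schwarz gives
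$$D_v\ge\frac\lambda4\sum_r\min(r,k'-r)\,\gamma_r^2\ge\frac{\lambda R_v^2}{8H_k}.$$

Hence the points separated at $v$ contribute at most $\lambda b_vR_v^2\le8H_kb_vD_v$ to $\sum_x(g(a(x))-g(T(x)))^2$. The numbers $b_v$ sum to at most $k$ along any path, so this sum is at most $8kH_kD$. Finish with $(y+y')^2\le2y^2+2y'^2$. ∎

## 6 Threshold Trees with More Than $k$ Leaves

In the star, one more leaf would hold the misplaced points, and the median of the centers would be a good label for it. We call such a median a *hub*. Our algorithms peel the centers away from a hub, re-anchor misplaced points at the hub, and recurse.

### 6.1 Our algorithm

**Stable lists.** Let $V$ be a set of anchors and let $B\ge1$ be an integer. A *test* $\sigma$ consists of a set $I_\sigma\subseteq V$ and a nonnegative additive set function $\pi_\sigma$ on $V$. Fix a finite family of tests. A *list* $\sigma_1,\dots,\sigma_r$ defines
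$$V_1=V,\qquad A_t=V_t\cap I_{\sigma_t},\qquad V_{t+1}=V_t\setminus A_t.$$
We require that each *piece* $A_t$ is nonempty, and that $V_{r+1}$ meets no $I_\sigma$ of the family. A piece is *small* if $|A_t|\le B$. The potential of the list is
$$\Psi=\sum_t\Big(\pi_{\sigma_t}(V_t)+\frac{\min(|A_t|,B)}B\,\pi_{\sigma_t}(V)\Big).$$
A *move* inserts a test at the front and deletes the tests whose pieces become empty. A list is *stable* if no move lowers $\Psi$. We find one by local search.

**Cuts as tests.** Given a hub $z$, the tests are the cuts $S$ that avoid $z$. We set $I_S=S\cap V$. We let $\pi_S(V')$ be the weight of the points that have their anchor in $V'$ and are separated from it by $S$.

A list $S_1,\dots,S_r$ becomes a path in the tree. A point takes exit $t$ if $S_t$ is the first cut containing it, and takes the *default exit* if there is none. The anchors at exit $t$ are $A_t$, and no anchor other than $z$ reaches the default exit. A point is a *mistake* if it and its anchor take different exits.

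**Algorithm 1 ($k+s$ leaves).** Let $h=\lceil\log2s\rceil$ and $B=\lceil4hk/s\rceil$. If there are at most $B$ distinct centers, run IMM. Otherwise proceed recursively.

A call has a set $U$ of centers, a set $Y$ of hubs, and the points that reach it. Each point is either *native*, with weight $1$ and anchor $c(x)\in U$, or *displaced*, with weight $1/h$ and anchor in $Y$. At the root, $U$ contains all centers, $Y=\emptyset$, and all points are native. Each call does the following.

1. Let $z$ be the lower median of $U$. Compute a stable list of cuts for $V=U\cup Y$.
2. Make the default exit a leaf labeled $z$.
3. At an exit with a small piece $A_t$, run IMM on the anchors $A_t$ and the points there that are not mistakes. The mistakes simply follow the resulting subtree.
4. At every other exit, displace the native mistakes and give them the anchor $z$. Recurse with centers $A_t\cap U$ and hubs $Y\cup\{z\}$.

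**Time analysis.** The number $Bh\Psi$ is a nonnegative integer of size at most $2Bhn|V|$, and there are $O(dn)$ possible moves. So local search takes polynomial time. The only operation applied to feature values is comparison within a feature.

### 6.2 Approximation guarantees

**Theorem 6.1.** *Given any reference clustering with at most $k$ clusters, each of the following feature-wise approximations can be computed deterministically in polynomial time.*

1. *For $k$-medians and any $1\le s\le k$: factor $O(\frac ks\log^32s)$, with at most $k+s$ leaves.*
2. *For $k$-medians: factor $O(\log k\,(\log\log k)^2)$, with $O(k\log k\log\log k)$ leaves.*
3. *For $k$-means: factor $O(\log^4k\,(\log\log k)^3)$, with $O(k\log k)$ leaves.*

#### 6.2.1 Proof overview

Fix a cut $S$ that avoids the hub. A mistake can load $S$ in two ways: it can come from an anchor in $S$, or end at a label in $S$. The two terms of $\Psi$ control these two events. If either is frequent, then inserting $S$ at the front improves the list.

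Re-anchoring increases the loads by a constant factor. Compounded over logarithmically many levels, this would cost a power of $k$. We avoid this by displacing each point only once, and giving it little or no influence on later lists. In exchange, we must keep up to one hub per level, and the extra leaves are spent on separating these hubs.

#### 6.2.2 The two main lemmas

**Lemma 6.2.** *In a stable list, every test $\sigma$ satisfies*
$$\sum_t\pi_{\sigma_t}(V_t\cap I_\sigma)+\frac1B\sum_{t:\ A_t\text{ small},\ A_t\cap I_\sigma\ne\emptyset}\pi_{\sigma_t}(V)\ \le\ 2\pi_\sigma(V).$$

*Proof.* We may assume $I_\sigma\neq\emptyset$. Insert $\sigma$ at the front. Its own term in $\Psi$ is at most $2\pi_\sigma(V)$. Each $V_t$ becomes $V_t\setminus I_\sigma$, and each $A_t$ becomes $A_t\setminus I_\sigma$.

The first part of term $t$ drops by $\pi_{\sigma_t}(V_t\cap I_\sigma)$. The second part does not increase, and it drops by at least $\pi_{\sigma_t}(V)/B$ if $A_t$ is small and meets $I_\sigma$. Deleting tests with empty pieces leaves the other terms unchanged and cannot raise $\Psi$. The claim now follows from stability. ∎

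**Lemma 6.3.** *Consider a stable list of cuts, and let $W(S)=\pi_S(V)$ be the weighted load. For every cut $S$ that avoids the hub:*

- *(a) the mistakes with anchor in $S$ have weight at most $2W(S)$;*
- *(b) the mistakes that lie in $S$ have weight at most $3W(S)$;*
- *(c) the mistakes that exit at small pieces meeting $S$ have weight at most $6B\,W(S)$.*

*Proof.* (a) A mistake is first separated from its anchor by some $S_t$, and at that time the anchor is in $V_t$. So it is counted in the first sum of Lemma 6.2.

(b) A mistake in $S$ either has its anchor in $S$ or contributes to $W(S)$.

(c) The mistakes at exit $t$ lie in $S_t$, so by (b) their weight is at most $3W(S_t)$. By Lemma 6.2, the relevant values $W(S_t)$ sum to at most $2B\,W(S)$. ∎

#### 6.2.3 Proof of part 1

**Number of leaves.** We first show by induction that every call of Algorithm 1 has $|U|>B/2$ and level at most $h-1$, where the root has level $0$. Such a call has $|Y|\le h-1$. A child therefore has more than $B-h\ge B/2$ centers. Each piece contains at most half of $U$, so a child at level $\ell$ has at most $k/2^\ell$ centers. Thus $2^\ell<2k/B\le s$, and $\ell\le h-1$.

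Since $|U|$ at least halves from parent to child, the calls with $2^{i-1}B<|U|\le2^iB$ have disjoint center sets. Summing over $i\ge0$ gives at most $4k/B$ calls.

Each center creates at most one leaf in its role as a member of $U$. Beyond these, each call creates at most $|Y|+1\le h$ leaves. The total is at most $k+4kh/B\le k+s$.

**Loads.** Fix a cut $S$, and let $W_v(S)$ be its weighted load on entry to call $v$. Complementing $S$ does not change any load, so within each call we may assume that $S$ avoids the hub $z$.

Consider a point displaced at $v$. Afterwards it contributes $1/h$ if it lies in $S$, and nothing otherwise. If it lies in $S$ and its center does not, it contributed $1$ before. By Lemma 6.3(a), at most $2W_v(S)$ newly displaced points have their center in $S$. So the loads of the children of $v$ sum to at most $(1+2/h)W_v(S)$. Each level therefore has total load at most $e^2m(S)$, and
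$$\sum_vW_v(S)\le e^2h\,m(S).\tag{3}$$

Next consider the points that receive a label in step 2 or 3 of call $v$ and are separated from it by $S$. Those that are not mistakes have weight at most $B\,W_v(S)$. This follows from Lemma 5.2 at the small pieces, and from the fact that their anchor is $z$ at the default exit.

Each of the mistakes either lies in $S$ or has its label in $S$. In the second case it exited at a small piece meeting $S$. By Lemma 6.3(b) and (c), the mistakes have weight at most $(3+6B)W_v(S)$.

The total weight is thus at most $10B\,W_v(S)$. Every point has weight at least $1/h$, so (3) bounds the unweighted load:
$$m_T(S)\le10e^2Bh^2\,m(S)=O\big(\tfrac ks\log^32s\big)\,m(S).$$
Fact 2.1 completes the proof. ∎

#### 6.2.4 Proof of part 2

With more leaves we can ignore displaced points entirely until the recursion ends.

**Lemma 6.4.** *Let $a$ be an anchoring with at most $k$ anchors, and let $h=\lfloor\log k\rfloor$. We can find a tree with at most $2k$ leaves and an anchoring $a'$ such that the points in each leaf use at most $h+1$ anchors, and $m_{a'}(S)\le(2h+1)\,m_a(S)$ for every cut $S$.*

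*Proof.* A call has a set $U$ of at least two of the original anchors. Let $z$ be their lower median. Compute a stable list of cuts with $V=U$ and $B=1$, counting only the points not yet displaced. Displace all mistakes among these points, giving them the anchor $z$. Recurse on every piece with at least two anchors.

There are at most $h$ levels. The sets $U$ are distinct and form a laminar family, so there are at most $k-1$ calls. The leaves are the singleton pieces and the default exits, at most $2k$ in all. The points in a leaf use the hubs above it and at most one other anchor.

Suppose $S$ separates $x$ from $a'(x)$ but not from $a(x)$. Then $x$ was displaced at some call $v$, and $S$ separates $a(x)$ from the hub of $v$. By Lemma 6.3(a), there are at most $2W_v(S)$ such points at $v$. On each level, the values $W_v(S)$ sum to at most $m_a(S)$. ∎

Apply the lemma to the anchoring $c$. Apply it again inside each leaf, and finish with IMM. With $h'=\lfloor\log(h+1)\rfloor$, the tree has at most $4k(h+1)(h'+1)$ leaves. Loads add over disjoint sets of points, so
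$$m_T(S)\le(2h+1)(2h'+1)(h'+1)\,m(S).$$
Part 2 follows from Fact 2.1. ∎

#### 6.2.5 Proof of part 3

For squared costs, a point just across a threshold from its center should not count as a mistake. We therefore copy nearby centers to both sides. We follow the recursion of Lemma 6.4 with a different family of tests.

Let $h=\lfloor\log k\rfloor$ and $\varepsilon=1/\log k$. Let $N$ be the least positive integer with $(1+\varepsilon)^N\ge\log k$, so that $N=O(\log k\log\log k)$.

**Ladders.** Consider a call with centers $U$ and hub $z$. A *ladder* $\sigma$ is a sequence of cuts $S_0\supseteq S_1\supseteq\dots\supseteq S_{2N}$ in one feature, all avoiding $z$. A native point $x$ *fails rung* $j\in[N]$ if
$$\big(c(x)\in S_{2j}\ \text{ and }\ x\notin S_{2j-1}\big)\quad\text{or}\quad\big(c(x)\notin S_{2j-2}\ \text{ and }\ x\in S_{2j-1}\big).$$
Put $I_\sigma=U\cap S_{2N}$. Let $\pi_\sigma(V')$ count the pairs $(x,j)$ such that $c(x)\in V'$ and $x$ fails rung $j$.

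For each choice of $S_{2N}$, dynamic programming over the rungs finds a ladder minimizing $\pi_\sigma(U)$. Compute a stable list of these ladders with $V=U$ and $B=1$. The left side of Lemma 6.2 depends on $\sigma$ only through $I_\sigma$, so its inequality holds for every ladder.

**Choosing rungs.** Process the list in order, maintaining the set $R$ of centers still on the path. Initially $R=U$. Skip a ladder if $R\cap S_{2N}=\emptyset$.

Otherwise let $n_j=|R\cap S_{2j}|$ and $y_j=\log(|U|/n_j)$. Then $1\le y_0\le\dots\le y_N\le\log k$, so some $j\in[N]$ has $y_j\le(1+\varepsilon)y_{j-1}$. Equivalently,
$$n_{j-1}^{1+\varepsilon}\le n_j\,|U|^\varepsilon.\tag{4}$$
Add the cut $S_{2j-1}$ to the path. Give its exit the centers $R\cap S_{2j-2}$, and replace $R$ by $R\setminus S_{2j}$.

A native point that reaches this cut keeps a copy of its center unless it fails rung $j$. If it fails, displace it with anchor $z$. When the list is exhausted, recurse at each exit that has at least two centers.

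At step $t$ we always have $R\subseteq V_t$. So $R\subseteq\{z\}$ at the end. Moreover, by Lemma 6.2, every ladder $\sigma$ satisfies
$$\#\{x\text{ displaced in this call}:\ c(x)\in I_\sigma\}\le2\pi_\sigma(U).\tag{5}$$

**Number of leaves.** Every exit receives at most $|U|/2$ centers, so there are at most $h$ levels. By (4), the $(1+\varepsilon)$th powers of the numbers of centers at the exits, including the default exit, sum to at most $|U|^{1+\varepsilon}$. By induction, at most $k^{1+\varepsilon}=2k$ copies of centers reach leaves.

Each call has at least two exits that receive centers, so there are fewer than $2k$ calls. The tree has at most $4k$ leaves, and the points in each use at most $h+1$ anchors.

**Cost of displacement.** Fix a score $g$ and a call $v$, and shift $g$ so that $g(z)=0$. Let $D_v$ be the sum of $(g(x)-g(c(x)))^2$ over the points that are native on entry to $v$. For each $\tau\in\{2^i:i\in\mathbb Z\}$ and each sign, define a ladder $\sigma(\pm,\tau)$ by
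$$S_r=\Big\{\pm g\ge\tau+\frac{r\tau}{2N}\Big\},\qquad r=0,\dots,2N.$$

Each rung corresponds to an interval of scores of length $\tau/N$. These intervals have disjoint interiors over all rungs, signs and $\tau$. If $x$ fails a rung, then the interval between $g(x)$ and $g(c(x))$ covers half of the rung's interval. Hence
$$\sum_{\pm,\tau}\Big(\frac\tau{2N}\Big)^2\pi_{\sigma(\pm,\tau)}(U)\le D_v.$$

If $g(c(x))\ne0$, choose the sign and $\tau$ with $2\tau\le\pm g(c(x))<4\tau$. Then $c(x)\in I_{\sigma(\pm,\tau)}$, and (5) gives
$$\sum_{x\text{ displaced at }v}(g(c(x))-g(z))^2\le\sum_{\pm,\tau}16\tau^2\cdot2\pi_{\sigma(\pm,\tau)}(U)\le128N^2D_v.$$

Points are never copied, so each enters at most $h$ calls. The final anchoring $a'$ therefore satisfies
$$\sum_x(g(x)-g(a'(x)))^2\le(2+256N^2h)\sum_x(g(x)-g(c(x)))^2.$$

Finally, apply Lemma 5.3 inside each leaf. The result has at most $4k(h+1)$ leaves. By (1), its factor is $O(N^2h\cdot h\log h)=O(\log^4k\,(\log\log k)^3)$. ∎

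### 6.3 Approximation lower bound

Part 2 of Theorem 6.1 is optimal up to its $\log\log k$ terms.

**Theorem 6.5.** *For every fixed integer $r\ge0$ and $p\in\{1,2\}$, we have $P_p(k,k\log^rk)=\Omega(\log k)$.*

This bound holds already for the total cost. It is a routine extension of the codeword construction of [5], and we prove it in Appendix A.

## 7 Conclusion

With exactly $k$ leaves, protecting every feature raises the price of explainable $k$-medians from $\Theta(\log k)$ to $k$, and IMM is optimal. With a near-linear number of leaves, one tree serves all features at almost the price of serving their sum.

Three gaps remain. For $k$-medians with $2k$ leaves, the price is between $\Omega(\log k)$ and $O(\log^3k)$. For $k$-means with $k$ leaves, it is between $k$ and $O(k\log k)$. Finally, our polylogarithmic bound for $k$-means uses $O(k\log k)$ leaves, and our proof does not extend to $(1+\delta)k$.

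## A Lower Bound for Trees of Near-Linear Size

**The data set.** Assume that $k$ is large, and let $K$ be the largest power of two that is at most $k$. Let $\mu^1,\dots,\mu^K\in\{0,1\}^K$ be the Hadamard codewords, any two of which differ in $K/2$ coordinates. Set
$$\ell=\lfloor\tfrac12\log K\rfloor,\qquad t=r+1,\qquad q=4t/\ell.$$
Draw a cluster $j$ uniformly, and obtain $x$ from $\mu^j$ by flipping each bit independently with probability $q$. Since $q$ is rational, a finite multiset realizes this distribution. Under either objective, the total reference cost is at most $qK$ per point.

**The threshold tree.** Consider a tree with $L\le k\log^rk$ leaves. We may assume that each node queries a bit that is not queried above it. Assign to each leaf a codeword nearest to its optimal center. Call a point *correct* if its leaf is assigned $\mu^j$. A correct point falls into at least one of three cases.

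1. Its leaf has depth less than $\ell$. There are at most $\sqrt K$ such leaves, and each holds correct points of probability at most $1/K$. The total is $o(1)$.
2. The path to its leaf disagrees with the leaf's codeword in at least $t$ answers. Each such leaf holds correct points of probability at most $q^t/K$. The total is at most $Lq^t/K=o(1)$.
3. The point answers at least $\ell$ queries, and fewer than $t$ of the first $\ell$ queried bits were flipped. Flips at adaptively chosen distinct positions are independent. By Chebyshev's inequality, this has probability at most $\Pr[\mathrm{Bin}(\ell,q)<t]\le4t/(3t)^2\le4/9$.

So at least half of the points are incorrect.

**Proof of Theorem 6.5.** Let $x$ be an incorrect point, and let $y$ be the center of its leaf. Some other codeword is at least as close to $y$ as $\mu^j$ is. Therefore $\|y-\mu^j\|_1\ge K/4$ for $k$-medians, and $\|y-\mu^j\|_2^2\ge K/8$ for $k$-means. In both cases,
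$$\|x-y\|_p^p\ge K/16-\|x-\mu^j\|_p^p.$$
The tree thus costs at least $K/32-qK$ per point. This is at least $1/(32q)-1=\Omega(\log k)$ times the reference cost. Both costs are sums over features, so some feature has at least this ratio. ∎
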